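# Blind Ptychography with Mixed States: Uniqueness & a Sharp Threshold for Random Apertures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind ptychography is analyzed for an unknown, partially coherent probe with $r$ modes. The probe is confined to a known random aperture, in which each pixel of an $m\times m$ window is open with probability $p<1$. Competing solutions have at most $r$ modes. All results hold with probability tending to one as $m\to\infty$, with $p$ and $r$ fixed.

One diffraction pattern determines almost every $r$-mode state if $rp<2$, and almost none if $rp>2$. Below this threshold, for every nonvanishing object and almost every probe, a raster scan of logarithmic redundancy with two extra positions determines both up to a scaling factor and an affine phase factor. Above it, this statement fails for every scan, because a constant object leaves the probe undetermined.

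If $p\le 1/(1400r^3)$, no genericity is needed. Every nonvanishing object is then determined, up to the same factors, under every probe with at most $r$ modes whose coherence matrix has no zero entry.

## 1. Introduction

In ptychography a specimen is moved through a confined beam, and an image is computed from the diffraction patterns of overlapping regions [15]. The beam, or probe, is seldom known accurately, so it is reconstructed along with the object [19]. This is blind ptychography.

Real beams are also only partially coherent. Thibault and Menzel [20] modeled the probe as a few mutually incoherent modes and demonstrated that these can be recovered numerically together with the object. This mixed-state model is now widely used with X-rays and electrons. Each mode adds a full array of unknowns, so a good fit to the data becomes weaker evidence of a correct image. One wants to know how many modes the data can support.

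For one mode, Fannjiang and Chen [8] gave a uniqueness theory in two stages. They first proved *local uniqueness*: with a transparent, randomly phased mask, each exit wave is determined up to a constant phase. This requires a connectivity condition, an anchoring part of the object, and prior knowledge of the mask phase at each pixel. They then derived a *phase drift equation* for the remaining error, and used it to prove global uniqueness for suitable scans. Bendory, Edidin and Eldar [4] and Bendory, Cheng and Edidin [3] obtained measurement bounds for generic coherent pairs in one dimension.

The global theorems of [8] apply to any given nonvanishing object. This matters because specimens contain flat and periodic regions, which are far from generic; see [17] for ambiguities with crystalline specimens. We keep this requirement.

The first stage of [8] rests on factoring a polynomial [6, 10]. With several modes the diffraction pattern is a sum of squared moduli, and factorization no longer reveals the modes. Indeed, for a transparent mask and a constant object, local uniqueness already fails with two modes (Example 4.1).

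Opaque pixels reduce the number of unknowns, and specially designed apertures exploit this. A non-redundant array measures the coherence of each pair of holes separately [14], but it has only $O(m)$ holes in an $m\times m$ window. Reference pinholes can enforce coherent uniqueness [9], or expose columns of the coherence matrix, from which a low-rank state can be completed as in [2]. For coherent signals, uniqueness is also known for collision-free supports, apart from one exceptional family [16], and for generic values on aperiodic supports [12].

This paper treats ordinary random apertures of constant open fraction. They contain no reference, and a typical separation is shared by a number of pairs of holes of order $m^2$.

### 1.1. Inherent ambiguities

Intervals below consist of integers. The aperture is a known set $M\subset[0,m)^2$. A *state* is a positive semidefinite matrix indexed by $M\times M$. A probe with modes $\mu_1,\dots,\mu_r\in\mathbb C^M$ is described by the state
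$$\Gamma=\sum_{i=1}^r\mu_i\mu_i^\dagger .$$
Unitary mixing of the modes leaves $\Gamma$ unchanged and cannot be detected [13, 20], so $\Gamma$ is the unknown. *Almost every* $r$-mode state refers to Lebesgue measure on the modes.

The object is a function $f$ on $\mathbb Z_n^2$, $n>m$, with the periodic boundary convention of [8]. A scan is a set $\mathcal T\subset\mathbb Z_n^2$ containing $0$. At position $t$ the exit state is
$$\Psi_t(x,x')=\Gamma(x,x')\,f(x+t)\overline{f(x'+t)},\qquad x,x'\in M,$$
and the detector records
$$\sum_{i=1}^r\Big|\sum_{x\in M}\mu_i(x)f(x+t)e^{-2\pi \mathrm i x\cdot w}\Big|^2,\qquad w\in\mathbb R^2. \tag{1}$$

A *solution* is a pair $(\Gamma',g)$ producing the same data, where $\Gamma'$ is a state of rank at most $r$ and $g$ is any object. Its exit states are denoted by $\Psi'_t$. For every $c\ne0$ and $\eta\in\frac{2\pi}{n}\mathbb Z^2$, the pair
$$g(y)=c\,e^{\mathrm i\eta\cdot y}f(y), \tag{2}$$
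$$\Gamma'(x,x')=|c|^{-2}e^{-\mathrm i\eta\cdot(x-x')}\,\Gamma(x,x') \tag{3}$$
has $\Psi'_t=\Psi_t$ and is therefore a solution. These scaling and affine phase ambiguities cannot be removed by any scan.

### 1.2. Contributions

Let each pixel belong to $M$ independently with probability $p\in(0,1)$. *With high probability* means with probability tending to one as $m\to\infty$, for fixed $p$ and $r$.

Our first result locates the threshold for local uniqueness. One pattern determines almost every $r$-mode state when $rp<2$, and almost none when $rp>2$ (Theorem 3.1). Thus a large half-open aperture resolves three modes, and any positive fraction of opaque pixels suffices for two. The value $2$ is the limit set by counting parameters, so no aperture of the same open fraction has a higher threshold.

Our second result removes the words "almost every". When $p\le1/(1400r^3)$, *any* two states of rank at most $r$ with the same pattern agree outside a principal block of size $O(r^3p^2m^2)$ (Theorem 3.2). For $r\ge2$, a block of order $p^2m^2$ cannot be avoided.

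Either result leads back to the phase drift equation of [8]. In both regimes, partial coherence therefore creates no new ambiguity in a nonvanishing object, whatever covering scan is used (Theorem 5.2). Here the probe is generic in the first regime and has no zero entry in the second. We then obtain global uniqueness from $O(p^{-1}(n/m)^2\log m)$ patterns (Theorem 6.2). The priors are the aperture and the number of modes. Nothing has to be known about the phase or amplitude of the probe.

Section 2 sets up the algebra of a single pattern, and Section 3 states the local uniqueness theorems. Section 4 shows by example what their hypotheses exclude. Section 5 derives the phase drift equation, Section 6 solves it for an augmented raster scan, and Section 7 discusses limitations. The local uniqueness theorems are proved in the appendices.

## 2. Coded diffraction pattern

Identify $u\in\mathbb C^M$ with the polynomial $\sum_xu(x)z^x$ in $z=(z_1,z_2)$, and put $u^*=\sum_x\overline{u(x)}z^{-x}$. For a matrix $X$ on $M\times M$ define
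$$\mathcal AX=\sum_{x,x'\in M}X(x,x')z^{x-x'},\qquad\text{so that}\qquad \mathcal A(uv^\dagger)=uv^* .$$
The pattern (1) is the restriction of $\mathcal A\Psi_t$ to the unit torus. Its samples on the regular $(2m-1)\times(2m-1)$ grid determine the Laurent polynomial $\mathcal A\Psi_t$. We therefore call $\mathcal A\Psi$ the *pattern* of $\Psi$.

With $r$ fixed, a state is *determined* if no other state of rank at most $r$ on $M$ has the same pattern.

**Proposition 2.1.** *Let $M$ be any aperture with $|M|\ge r$ and $2r|M|-r^2>(2m-1)^2$. Then almost no $r$-mode state is determined.*

*Proof.* The states of rank $r$ form a connected real-analytic manifold of dimension $2r|M|-r^2$. Their patterns lie in a real vector space of dimension $(2m-1)^2$. Outside a null set, the differential of $\mathcal A$ on this manifold has locally constant rank. There the level sets have positive dimension, by the constant rank theorem. The map from linearly independent modes to states is a submersion, so the exceptional modes also form a null set. ∎

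## 3. Local uniqueness

A random aperture attains the bound of Proposition 2.1 asymptotically.

**Theorem 3.1.** *Fix $r\ge1$ and $0<p<1$. With high probability:*

1. *if $rp<2$, almost every $r$-mode state on $M$ is determined;*
2. *if $rp>2$, almost no $r$-mode state on $M$ is determined.*

Part 2 follows from Proposition 2.1, since $|M|/m^2\to p$ in probability. Part 1 is proved in Appendix B. The idea is that a competing state would force a certain space of products to have small dimension. We bound that dimension from below by moving the modes into single rows of the aperture, where they act as an erasure-correcting convolutional code.

Call a state *$\kappa$-spread* if every nonzero vector in its range has more than $\kappa$ nonzero entries.

**Theorem 3.2.** *Fix $r\ge1$ and $0<p\le1/(1400r^3)$, and let*
$$\kappa=680\,r^3p^2m^2 .$$
*With high probability, $\kappa<|M|/2$ and the following holds for all states $\Psi,\Psi'$ of rank at most $r$ on $M$ with the same pattern. The matrix $\Psi-\Psi'$ has at most $\kappa$ nonzero rows. If $\Psi$ is $\kappa$-spread, then $\Psi'=\Psi$.*

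The proof, in Appendix C, counts the sets that can support a low-rank matrix annihilated by $\mathcal A$. There are too few large ones for a random aperture to contain any.

We apply the two theorems in the following situations.

- **(A)** $rp<2$, the object $f$ is nonvanishing, and the $r$ modes of $\Gamma$ lie outside a null set depending on $M$ and $f$.
- **(B)** $p\le1/(1400r^3)$, the object $f$ is nonvanishing, and $\Gamma$ is any state of rank at most $r$ with no zero entry.

In (A) we include in the null set all probes for which $\Gamma$ has a zero entry.

**Corollary 3.3.** *With high probability, the following holds for every $n$, every scan, every solution and every $t\in\mathcal T$. In situation (A), $\Psi_t'=\Psi_t$. In situation (B), $\Psi_t-\Psi_t'$ has at most $\kappa<|M|/2$ nonzero rows, and it vanishes if $\Gamma$ is $\kappa$-spread.*

*Proof.* Multiplication by $f(\cdot+t)$ is a linear automorphism of $\mathbb C^M$ that preserves supports. It therefore preserves null sets, ranks and spreadness. Apply Theorem 3.1 or 3.2 at each of the finitely many positions in $\mathbb Z_n^2$. ∎

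## 4. Ambiguities without opaque pixels, spread modes or a rank bound

The first example shows that neither situation has a counterpart for transparent masks.

**Example 4.1.** Let $M=[0,m)^2$ with $m\ge2$, and let $f\equiv1$. Every scan position then gives the same pattern $\mathcal A\Gamma$. Since $4m^2-4>(2m-1)^2$, Proposition 2.1 shows that almost no two-mode probe is recovered.

The object can be lost as well. Let $m$ and $n$ be even, and let $g(y)$ equal $1$ or $2$ according as $y_1$ is even or odd. Illuminate $f\equiv1$ with the coherent probe $\mu=g|_M$, and illuminate $g$ with the constant probe $1$. Each exit wave in the second experiment is $\mu$ or its twin image (conjugate reflection). The data agree for every scan, although $g$ is not of the form (2).

The next example shows that the exceptional block in Theorem 3.2 does occur.

**Example 4.2.** By averaging, some $v$ makes $B=M\cap(v-M)$ have at least $|M|^2/(2m-1)^2$ elements. Let $\phi$ take distinct positive values on $B$ and vanish elsewhere, and put $\tilde\phi(x)=\phi(v-x)$. With $\mu\equiv1$ on $M$, the states
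$$\mu\mu^\dagger+\phi\phi^\dagger\qquad\text{and}\qquad \mu\mu^\dagger+\tilde\phi\tilde\phi^\dagger$$
have positive entries and the same pattern. They differ in at least $|B|-1$ rows, a number of order $p^2m^2$.

Finally, positivity cannot replace the bound on the number of modes.

**Example 4.3.** Let $|M|\ge2$ and $\Psi=uu^\dagger$, where $u$ is sufficiently close to a coordinate vector. Form $\Psi'$ by replacing each entry of $\Psi$ by the average of the entries with the same difference $x-x'$. Then $\mathcal A\Psi'=\mathcal A\Psi$. The matrix $\Psi'$ is Hermitian and close to $I/|M|$, so it is a state, and it differs from $\Psi$ in every row.

## 5. Phase drift equation

Agreement of the exit states in more than half of their rows already constrains the object at every illuminated pixel.

**Lemma 5.1.** *Suppose that $M+\mathcal T=\mathbb Z_n^2$, that $f$ is nonvanishing, and that $\Gamma$ has no zero entry. Let $(\Gamma',g)$ be a pair for which each $\Psi_t-\Psi'_t$ has fewer than $|M|/2$ nonzero rows. Then $h=g/f$ is nonvanishing, and there are real numbers $\theta_t$ with*
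$$h(x+t)=e^{\mathrm i\theta_t}h(x),\qquad x\in M,\ t\in\mathcal T. \tag{4}$$

*Proof.* Fix $t$. Some $x'\in M$ indexes a zero row, and hence a zero column, of both $\Psi_0-\Psi_0'$ and $\Psi_t-\Psi'_t$. For all $x\in M$,
$$\Gamma'(x,x')\,h(x+t)\overline{h(x'+t)}=\Gamma(x,x')=\Gamma'(x,x')\,h(x)\overline{h(x')}.$$
The middle term is nonzero, so every factor is nonzero. Hence $h(x+t)/h(x)$ does not depend on $x$. Taking $x=x'$ shows that it has modulus one. ∎

Equation (4) is the phase drift equation of [8], written multiplicatively and restricted to the open pixels. The probe does not appear in it.

**Theorem 5.2.** *With high probability, the following holds in situations (A) and (B), for every scan with $M+\mathcal T=\mathbb Z_n^2$. The objects occurring in solutions are exactly the products $hf$ in which $h$ is nonvanishing and satisfies (4) for some real $\theta_t$.*

*Proof.* Necessity follows from Corollary 3.3 and Lemma 5.1. Conversely, given such an $h$, put
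$$\Gamma'(x,x')=\frac{\Gamma(x,x')}{h(x)\overline{h(x')}} .$$
This is a state of the same rank as $\Gamma$, and $(\Gamma',hf)$ has the same exit states as $(\Gamma,f)$. ∎

## 6. Raster scan with two extra positions

Let $\tau$ divide $n$, and let $\Lambda=\tau\mathbb Z_n^2$ be the raster of step $\tau$. For $\tau>1$ it admits periodic ambiguities [7, 19]. We use
$$\mathcal T=\Lambda\cup\{e_1,e_2\},\qquad e_1=(1,0),\quad e_2=(0,1). \tag{5}$$
The first half of the next proof follows the analysis of raster block phases in [7, 8].

**Proposition 6.1.** *Suppose that $M$ meets every residue class modulo $\tau\mathbb Z^2$ and that $\tau e_1,\tau e_2\in M-M$. For the scan (5), every nonvanishing solution of (4) has the form $h(y)=ce^{\mathrm i\eta\cdot y}$ with $\eta\in\frac{2\pi}n\mathbb Z^2$.*

*Proof.* Choose $x$ with $x,x+\tau e_i\in M$. For $t\in\Lambda$, applying (4) in two ways gives
$$e^{\mathrm i\theta_t}h(x+\tau e_i)=h(x+\tau e_i+t)=e^{\mathrm i\theta_{t+\tau e_i}}h(x).$$
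Thus $e^{\mathrm i(\theta_{t+\tau e_i}-\theta_t)}$ is independent of $t$. Since $e^{\mathrm i\theta_0}=1$, the map $t\mapsto e^{\mathrm i\theta_t}$ is a character of $\Lambda$. Extend it to a character $\chi$ of $\mathbb Z_n^2$. As $M$ meets every residue class, (4) shows that $h/\chi$ is $\Lambda$-periodic.

It follows that $h(y+e_i)/h(y)$ is $\Lambda$-periodic. By (4) with $t=e_i$, this ratio is constant on $M$, and hence everywhere. The constant is an $n$-th root of unity because $h$ is defined on $\mathbb Z_n^2$. ∎

We can now state the global uniqueness theorem.

**Theorem 6.2.** *Fix $r\ge1$ and $0<p<1$, and choose $\tau=\tau(m)$ with*
$$p\lfloor m/\tau\rfloor^2\ge3\ln m .$$
*With high probability, the following hold for all multiples $n>m$ of $\tau$.*

1. *Let $rp<2$ and use the scan (5). For every nonvanishing object and almost every $r$-mode probe, every solution has the form (2)–(3).*
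2. *Let $rp>2$ and use any scan. For the object $f\equiv1$ and almost every $r$-mode probe, some solution is not of the form (2)–(3).*
3. *Let $p\le1/(1400r^3)$ and use the scan (5). For every nonvanishing object and every $\Gamma$ of rank at most $r$ with no zero entry, every solution satisfies (2). It satisfies (3) outside a principal block of size at most $\kappa$, and everywhere if $\Gamma$ is $\kappa$-spread.*

*Proof.* Each residue class has at least $\lfloor m/\tau\rfloor^2$ pixels in the window. So $M$ misses some class with probability at most $m^2e^{-3\ln m}$. For large $m$ we have $\tau\le m/2$, and the window contains at least $m^2/4$ disjoint pairs $\{x,x+\tau e_i\}$. With high probability one of them is open. Hence Proposition 6.1 applies, and $M+\Lambda=\mathbb Z_n^2$.

In parts 1 and 3, Theorem 5.2 now gives (2). Given (2), equation (3) holds at $(x,x')$ exactly when $\Psi_0(x,x')=\Psi'_0(x,x')$. Corollary 3.3 gives the remaining assertions.

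In part 2, Theorem 3.1 supplies $\Gamma'\ne\Gamma$ with the same pattern. Then $(\Gamma',f)$ is a solution, whereas (2)–(3) with $g=f$ would force $\Gamma'=\Gamma$. ∎

**Remark 6.3.** With the largest permitted $\tau$, the scan has $(3+o(1))p^{-1}(n/m)^2\ln m$ positions. The logarithm is the cost of covering the object. For $Q$ positions fixed in advance, Jensen's inequality shows that the expected number of unlit pixels is at least $n^2(1-p)^{Qm^2/n^2}$.

## 7. Conclusion and discussion

For a large random aperture, the product $rp$ decides whether uniqueness can be guaranteed for every nonvanishing object and almost every $r$-mode probe. The critical value is $2$. At a smaller, still constant, open fraction, a single aperture recovers all nonvanishing objects under all probes of rank at most $r$ without zero entries.

The results separate two design tasks. The aperture can be chosen according to the number of modes. The scan then only has to make the phase drift equation rigid, as it would for coherent light.

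The obstruction above the threshold uses a constant object and concerns the probe. Overlapping views of a strongly textured object may determine more than $2/p$ modes. We do not treat the case $rp=2$ with $p<1$, and we do not know whether the order $r^{-3}$ in Theorem 3.2 can be raised to the order $r^{-1}$ allowed by Proposition 2.1.

The proofs need very large $m$ and give no noise bounds or efficient algorithm. Example 4.3 shows that a method meant to recover every probe must use more than positivity and the data.

## Appendix A. Counting zero patterns

Both main proofs use the following lemma. It is a weighted, adaptive form of the zero-pattern bound of Rónyai, Babai and Ganapathy [18], and the linear independence argument is theirs.

**Lemma A.1.** *Give $d$ variables weights $w_1,\dots,w_d$, with $0<w_i\le\Omega$. Let $\mathcal B$ be a set of binary strings of equal length, each with at most $s$ ones. Suppose that each proper prefix $\beta$ of a string in $\mathcal B$ is assigned a polynomial $P_\beta$ of weighted degree at most $\Omega$. Suppose also that each string has a witness $y\in\mathbb C^d$, meaning that the bit following each proper prefix $\beta$ is $1$ exactly when $P_\beta(y)\ne0$. Then*
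$$|\mathcal B|\le\frac{(s+d)^d}{d!}\prod_{i=1}^d\frac{\Omega}{w_i}.$$

*Proof.* For $\sigma\in\mathcal B$, let $y_\sigma$ be a witness, and let $G_\sigma$ be the product of the $P_\beta$ over the prefixes of $\sigma$ that are followed by $1$. Then $G_\sigma(y_\sigma)\ne0$. If $\sigma'$ precedes $\sigma$ lexicographically, their longest common prefix gives a factor of $G_\sigma$ that vanishes at $y_{\sigma'}$. The matrix $(G_\sigma(y_{\sigma'}))$ is thus triangular and nonsingular, and the $G_\sigma$ are linearly independent.

They lie in the span of the monomials $y^e$ with $\sum w_ie_i\le s\Omega$. The unit cubes based at these exponents have disjoint interiors and lie in the simplex $\{a\ge0:\sum w_ia_i\le(s+d)\Omega\}$. Its volume is the stated bound. ∎

## Appendix B. Proof of Theorem 3.1

Only part 1 remains. Let $L$ be the space of polynomials with exponents in $M$, and let $L^*=\{u^*:u\in L\}$. A product of two spaces means the span of the products of their elements. A *row* of the aperture is a set of pixels with the same second coordinate. We write $M_y=\{x:(x,y)\in M\}$ and $\zeta=z_1$.

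### B.1. A dimension criterion

Comparing tangent spaces at two decompositions is a standard approach to tensor identifiability [5]. The version below needs only a lower bound on a dimension.

**Lemma B.1.** *Suppose that $M$ has at least $r$ nonempty rows and that some row has at least $r$ pixels. Let $V_0\subset L$ be an $r$-dimensional space spanned by polynomials each supported in one row, and put $T_0=V_0L^*+LV_0^*$. Suppose that*
$$\dim(T_0+wL^*)>2r|M| \tag{6}$$
*for every $w\in L\setminus V_0$ supported in one row. Then almost every $r$-mode state is determined.*

*Proof.* The classes $[w]\in\mathbb P(L/V_0)$ that violate (6) form a closed set, invariant under $z_2\mapsto\lambda z_2$ for $\lambda\neq0$. If this set contained some $[w]$, then letting $\lambda\to0$ would put in it the lowest row component of $w$ not belonging to $V_0$. Hence (6) holds for all $w\in L\setminus V_0$.

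Define $\Phi(u,v)=\sum_iu_iv_i$ on $L^r\times(L^*)^r$, and let $Y$ be the Zariski closure of its image. It is irreducible, and $\dim Y\le2r|M|$. Among the tuples whose spans $V=\langle u_i\rangle$ and $W=\langle v_i\rangle$ have dimension $r$, consider three conditions:

- (a) the $r^2$ products $u_iv_j$ are linearly independent;
- (b) $\dim(VL^*+LW+wL^*)>2r|M|$ for all $w\in L\setminus V$;
- (c) $\Phi(u,v)$ is a smooth point of $Y$.

Each defines a nonempty Zariski open set. For (a), take monomials $u_i$ from one row and monomials $v_j^*$ from distinct rows. For (b), note that the conditions $V\subset\hat V$ and $\dim(\hat VL^*+LW)\le2r|M|$ are closed in $(u,v,\hat V)$, where $\hat V$ ranges over the $(r+1)$-dimensional subspaces of $L$. The Grassmannian is projective, so the projection to $(u,v)$ is closed. By the first paragraph, it omits the tuples spanning $(V_0,V_0^*)$. For (c), the singular locus is a proper closed subset of $Y$.

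A nonzero polynomial in $(u,v)$ remains nonzero on substituting $v_i=u_i^*$. So (a)–(c) hold at $(u,u^*)$ for almost every $u\in L^r$. Fix such a $u$, and suppose that $\Psi=\sum u_iu_i^\dagger$ and $\Psi'=\sum_{i\le r}u_i'u_i'^\dagger$ have the same pattern $y$.

The differentials of $\Phi$ at $(u,u^*)$ and $(u',u'^*)$ both take values in the tangent space $T_yY$. Therefore
$$VL^*+LV^*+u_i'L^*\subset T_yY\qquad\text{for each }i.$$
By (c), $\dim T_yY\le2r|M|$, so (b) gives $u_i'\in V$. Thus $\Psi-\Psi'=\sum C_{ij}u_iu_j^\dagger$ with $\sum C_{ij}u_iu_j^*=0$. By (a), $C=0$. ∎

### B.2. Filters with nearly independent shifts

The *nullity* of a finite family of vectors is its size minus its rank. It does not increase on passing to a subfamily. The next lemma adapts the use of superregular Toeplitz matrices in convolutional coding [1, 11].

**Lemma B.2.** *Let $0<q<1$, $rq<2$ and $0<\varepsilon<1$. There are an integer $k$ and nonzero polynomials $A_i,B_i\in\mathbb C[\zeta]$ of degree less than $k$, for $0\le i<r$, with the following property. Let $S_0,\dots,S_{r-1}\subset[0,m)$ contain each point independently with probability $q$. Then the family*
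$$\zeta^{-x}(A_i,B_i),\qquad 0\le i<r,\ x\in S_i,$$
*has nullity at most $\varepsilon m$, except with probability exponentially small in $m$.*

*Proof.* By reflecting the sets, we may use $\zeta^x$ in place of $\zeta^{-x}$. Fix a transcendental number $\xi$ and set
$$A_i=\sum_{l=0}^{k-1}\xi^{(2rl-2i)^2}\zeta^l,\qquad B_i=\sum_{l=0}^{k-1}\xi^{(2rl+r-2i)^2}\zeta^l .$$

Let $\delta=\varepsilon/(4r)$. Cut $[0,m)$ into blocks of length $k$. Discard the vectors in a final incomplete block, and those whose position within their block is at least $(1-\delta)k$. Call a block *good* if, for every $x\in[0,k)$, at most $2(k-x)$ of its remaining vectors have position at least $x$.

For $x<(1-\delta)k$ that number is dominated by a binomial variable of mean $rq(k-x)$. For larger $x$ it is zero. Since $rq<2$, Hoeffding's inequality bounds the probability that a block is bad by $ke^{-c\delta k}$, with $c=c(r,q)>0$. Choose $k$ to make this less than $\delta/2$.

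The blocks are independent. Except with exponentially small probability, at most a fraction $\delta$ of them are bad, and we discard their vectors too. In total, at most $rk+2r\delta m\le\varepsilon m$ vectors are discarded when $m$ is large.

It remains to show that the other vectors are independent. Vectors from a block have no coefficients in earlier blocks. So it suffices to treat one good block, translated to $[0,k)$, modulo $\zeta^k$.

Label the vector $(x,i)$ by $\beta=2rx+2i$. Label the coefficient of $\zeta^j$ in component $o\in\{0,1\}$ by $\alpha=2rj+ro$. The corresponding matrix entry is $\xi^{(\alpha-\beta)^2}$ if $j\ge x$, and zero otherwise. If there are $\ell$ vectors, take the $\ell$ coefficients with the largest labels.

Because the block is good, the order-preserving matching of vectors to these coefficients uses only entries with $j\ge x$. By the strict rearrangement inequality, it is the unique matching that minimizes $\sum(\alpha-\beta)^2$. The determinant is therefore a nonzero integer polynomial evaluated at $\xi$, so it is nonzero. ∎

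### B.3. Verification of the criterion

Choose $q$ with $p<q<\min(1,2/r)$, and put
$$\vartheta=\frac pq,\qquad\gamma=\frac{p(1-p)}2,\qquad\varepsilon=\frac{(1-\vartheta)\gamma}{48(r+1)^2}.$$
Take $k,A_i,B_i$ from Lemma B.2. Generate $M$ in two stages: draw an aperture $M^+$ of density $q$, and then keep each of its pixels independently with probability $\vartheta$.

The following events hold with high probability.

- **(E1)** There are $s\le\sqrt m$ and $s'\ge m-\sqrt m$ such that each of $M_0,\dots,M_{r-1}$ contains $[s,s+k)\cup[s',s'+k)$.
- **(E2)** $|(M_y+v)\setminus M_y|\ge\gamma m$ for every row $y$ and every $v\ne0$. In particular $|M_y|\ge\gamma m$.
- **(E3)** For every $j\in[0,m-r]$, the conclusion of Lemma B.2 holds with $S_i=M^+_{j+i}$.

For (E1), each end offers a growing number of disjoint rectangles, each fully open with probability $p^{rk}$. For (E2), the quantity has mean at least $2\gamma m$ and changes by at most $2$ when one pixel changes. The bounded differences inequality applies, and only $|v|\le m$ need be considered. Event (E3) follows from a union bound.

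**Step 1. The space $V_0$.** Take the least $s,s'$ in (E1), and set
$$U_i=\zeta^sA_i+\zeta^{s'}B_i,\qquad V_0=\langle z_2^iU_i:0\le i<r\rangle\subset L .$$
For $r\le j\le m-r$ consider the family
$$\mathcal F_j=\big(\zeta^{-x}U_i:\ 0\le i<r,\ x\in M_{j+i}\big),$$
and define $\mathcal F_j^+$ in the same way from $M^+$.

Omit the $O(\sqrt m)$ vectors with $x\ge s'-s-k$. In the remaining ones, the terms coming from the $A_i$ and from the $B_i$ occupy disjoint ranges of exponents. By (E3), for large $m$,
$$\operatorname{nullity}\mathcal F_j^+\le2\varepsilon m. \tag{7}$$
Each index $i$ uses all but at most $2r$ rows, so
$$\sum_{j=r}^{m-r}|\mathcal F_j|\ge r|M|-2r^2m. \tag{8}$$

Fix a row $y$, and let $w=z_2^yH(\zeta)\in L\setminus V_0$. The space $T=T_0+wL^*$ is graded by the degree in $z_2$. We suppress the power of $z_2$ in each component.

- The component of degree $-j$ contains $\mathcal F_j$ and the vectors $\zeta^{-x}H$, for $x\in M_{y+j}$.
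- After applying $*$, the component of degree $j$ contains $\mathcal F_j$ and the vectors $\zeta^xH^*$, for $x\in M_{y-j}$.

By (7) and (8), the families $\mathcal F_j$ alone bring $\dim T$ close to $2r|M|$. We show that the vectors involving $H$ more than make up the difference.

**Step 2. Selected components.** If $y\le m/2$, use the components of degree $-j$ and put $\sigma(j)=y+j$. Otherwise use those of degree $j$ and put $\sigma(j)=y-j$.

For $r\le j\le m/5$, the chosen component involves the rows $\{j,\dots,j+r-1\}\cup\{\sigma(j)\}$, all of which lie in $[r,m)$. Each row belongs to at most $r+1$ of these sets. A greedy choice gives a set $J$ of indices, depending only on $y,m,r$, for which the sets of rows are pairwise disjoint and
$$|J|\ge\frac m{6(r+1)^2}. \tag{9}$$

For $j\in J$, let $\mathcal G_j$ consist of the vectors of $\mathcal F_j$ that come from row $\sigma(j)$. It is empty unless $y<r$. Let $E_j$ be the span of $\mathcal G_j$ and of the vectors involving $H$. We claim that
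$$d_j:=\dim E_j-|\mathcal G_j|\ge\gamma m. \tag{10}$$

If $y\ge r$, then $d_j=|M_{\sigma(j)}|$, and (E2) applies. If $y<r$, then $H$ and $U_y$ are linearly independent. Their span contains two polynomials whose lowest exponents differ by some $v\ne0$. Counting distinct lowest exponents gives $\dim E_j\ge|M_{\sigma(j)}\cup(M_{\sigma(j)}+v)|$, and (E2) applies again.

Let $\mathcal H_j$ list, in a fixed order, the vectors of $\mathcal F_j^+$ that come from rows other than $\sigma(j)$. Call one of them *redundant* if it lies in the span of $E_j$ and its predecessors. Applying (7) to $\mathcal G_j\cup\mathcal H_j$, the number of redundant vectors is
$$|\mathcal H_j|+\dim E_j-\dim\big(E_j+\langle\mathcal H_j\rangle\big)\le d_j+2\varepsilon m. \tag{11}$$

Let $\rho_j$ count the redundant vectors whose pixels are kept in $M$. The other vectors of $\mathcal H_j$ are independent modulo $E_j$. So the chosen component has dimension at least
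$$|\mathcal F_j|+d_j-\rho_j. \tag{12}$$

**Step 3. A bound valid for all $H$.** Condition on $M^+$, on the first $r$ rows of $M$, and on the rows $M_{\sigma(j)}$ for $j\in J$. The vectors in the lists $\mathcal H_j$ correspond to distinct pixels, at most $m^2$ in all. These pixels are still kept independently with probability $\vartheta$. The set of redundant vectors now depends only on $H$.

This set takes at most $(4m^3)^m$ values as $H$ ranges over all polynomials of degree less than $m$. To see this, for each $j$ process the generators of $E_j$ and then $\mathcal H_j$, maintaining a nonsingular square submatrix of maximal size. For each new vector, test the bordered minors in turn until one is nonzero. The vector depends on its predecessors exactly when all of them vanish.

The vectors have fewer than $2m$ coordinates. Each test is thus a polynomial of degree at most $2m$ in the $m$ coefficients of $H$ (or of $H^*$), determined by the earlier answers. At most $2m|J|\le m^2$ answers are nonzero. Pad the sequences of tests with zero polynomials. Lemma A.1 with unit weights gives the claimed count.

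Apply Hoeffding's inequality to each possible set, and take a union bound that also runs over $y$. The failure probability is at most $m(4m^3)^me^{-2\varepsilon^2m^2}$, which tends to zero. Together with (11), this shows that with high probability, for all $y$ and $H$,
$$\sum_{j\in J}\rho_j\le\vartheta\sum_{j\in J}(d_j+2\varepsilon m)+\varepsilon m^2. \tag{13}$$

**Step 4. Summation.** Use (12) for the chosen components. For all other components of degree $\pm j$, $r\le j\le m-r$, use the bound $|\mathcal F_j|-2\varepsilon m$. By (8), (9), (10) and (13),
$$\dim T\ \ge\ 2r|M|-4r^2m-7\varepsilon m^2+(1-\vartheta)\gamma m|J|\ \ge\ 2r|M|-4r^2m+\varepsilon m^2 .$$
This proves (6) for large $m$. The other hypotheses of Lemma B.1 follow from (E2). ∎

## Appendix C. Proof of Theorem 3.2

We have $\kappa<0.49\,pm^2$, so $\kappa<|M|/2$ with high probability.

Number the pixels by $x_1+mx_2$ and substitute $(z_1,z_2)=(\zeta,\zeta^m)$. Then $M$ is a random subset of $[0,N)$, where $N=m^2$. The equation $\mathcal AX=0$ implies
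$$\sum_{x,x'}X(x,x')\zeta^{x-x'}=0. \tag{14}$$

Put $b=p^2N$, and assume $b\ge2$. For $S\subset\mathbb Z$ let
$$\lambda(S)=\max\Big\{\max_{v\ne0}|S\cap(S+v)|,\ \max_v|S\cap(v-S)|\Big\}.$$
For $S=M$, each intersection has mean at most $b+1$, and only $O(N)$ of them can be nonempty. By the bounded differences inequality, $\lambda(M)\le2b$ with high probability.

Steps 1–4 are deterministic. They concern any Hermitian matrix $X$ on $[0,N)$ of rank $R\le2r$ that satisfies (14) and whose set $\Sigma$ of nonzero rows has $\lambda(\Sigma)\le2b$. We assume $X\ne0$. Then $R\ge2$, because a product of nonzero polynomials is nonzero. The hypothesis on $p$ gives $2eR\le p^{-1/2}$.

**Step 1. Elimination.** Take the first nonzero row $a$ of $X$, and the last nonzero entry $X(a,a')$ in that row. Subtract the rank-one matrix $X(\cdot,a')X(a,\cdot)/X(a,a')$. The rank drops by one, row $a$ and column $a'$ become zero, and zero rows and columns stay zero. Repeating gives
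$$X=\sum_{i=1}^Ru_iv_i^\dagger ,$$
with $u_i,v_i$ supported in $\Sigma$. The numbers $a_i=\min\operatorname{supp}u_i$ are distinct, and so are the numbers $a_i'=\max\operatorname{supp}v_i$. The supports of the $u_i$ cover $\Sigma$.

Divide $u_i$ and $v_i^*$ by their lowest terms to obtain polynomials $U_i,V_i$ with constant term $1$. With $o_i=a_i-a_i'$, equation (14) becomes
$$\sum_{i=1}^Rc_i\zeta^{o_i}U_iV_i=0,\qquad c_i\ne0. \tag{15}$$

To the coefficient of $\zeta^l$ in $U_i$ or $V_i$, for $l\ge1$, assign the *index* $l$ and the *time* $j=o_i+l$. Its *pixel* is $j+a_i'$ for $U_i$, and $a_i-j$ for $V_i$. A coefficient can be nonzero only if its pixel is in $\Sigma$.

We consider only times $-N<j<N$, and hence at most $4RN$ coefficients. Every point of $\Sigma$ other than the $a_i$ is the pixel of a nonzero coefficient among these.

Call a coefficient *marked* if its pixel lies in $\Sigma$ and so does the pixel of another coefficient with the same time. The $a_i$ are distinct and the $a_i'$ are distinct, so any two of the $2R$ polynomials coincide in this way at no more than $\lambda(\Sigma)$ times. There are thus at most $8R^2b$ marked coefficients.

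Call a coefficient *free* if it is marked or has index less than $b$, and *bound* otherwise. At each time, at most one bound coefficient has its pixel in $\Sigma$.

Let $\Sigma_0$ be the set of pixels of nonzero bound coefficients, and put $k=|\Sigma_0|$. Let $d$ be $2R$ plus the number of free coefficients. Then
$$d\le10R^2b,\qquad|\Sigma|\le k+d. \tag{16}$$

**Step 2. Encoding $\Sigma_0$.** Let $P_j$ be the coefficient of $\zeta^j$ on the left of (15), computed with the bound coefficients of time $j$ set to zero. Then $P_j\ne0$ exactly when there is a nonzero bound coefficient at time $j$. If that coefficient belongs to $U_i$ or $V_i$, its value is $-c_i^{-1}P_j$.

Record the following *side data*:

- the numbers $a_i,a_i'$;
- the positions of the marked coefficients;
- a word of length $k$ that names, for each pixel of $\Sigma_0$ in order of first appearance, which of the $2R$ polynomials supplies it.

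Record also the binary string whose $j$-th bit indicates $P_j\ne0$. It has at most $2Rk$ ones.

These records locate the nonzero bound coefficients in order of time. Suppose that bit $j$ is $1$. If some bound coefficient of time $j$ has a pixel found earlier, it is the nonzero one, since no other has its pixel in $\Sigma$. Otherwise the next letter of the word identifies it. In particular, the records determine $\Sigma_0$.

Now fix the side data. Successive substitution expresses $P_j$ as a polynomial in $d$ variables: the free coefficients, the $c_i$, and the $c_i^{-1}$, treated as separate variables. This polynomial depends only on the bits before $j$. The actual values of the variables form a witness in the sense of Lemma A.1.

**Step 3. Degrees.** We need to control the growth of degrees under substitution. Give a free coefficient of index $l$ the weight $l$, and give each $c_i^{\pm1}$ the weight $1/2$. Define
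$$D(j)=b\prod_{i=1}^R\max\Big(1,\frac{j-o_i}b\Big),\qquad
\omega_i(l)=l\prod_{i'\ne i}\max\Big(1,\frac{o_i+l-o_{i'}}b\Big).$$
The ratio $\omega_i(l)/l$ is nondecreasing, so
$$\omega_i(l_1)+\omega_i(l_2)\le\omega_i(l_1+l_2).$$
Also $l\le\omega_i(l)\le D(o_i+l)$, and the second inequality is an equality when $l\ge b$.

We claim that each coefficient of index $l$ in $U_i$ or $V_i$ has weighted degree at most $2\omega_i(l)-1$, and that $P_j$ has weighted degree at most $2D(j)-3/2$. The first claim is clear for free coefficients. Proceed by induction on time, and put $l=j-o_i$. The terms of $P_j$ are of three kinds.

- The product of $c_i$ and two earlier coefficients whose indices sum to $l$ has degree at most $2\omega_i(l)-3/2$.
- The product of $c_i$ and a free coefficient of time $j$ has degree $l+1/2\le D(j)+1/2$.
- The term $c_i$ alone has degree $1/2$.

Since $D(j)\ge b\ge2$, each is at most $2D(j)-3/2$. A bound coefficient of time $j$ then has degree at most $2D(j)-1$. This equals $2\omega_i(l)-1$ because its index is at least $b$. The induction is complete.

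All degrees and weights are therefore at most $\Omega=2b(2/p^2)^R$.

**Step 4. Counting.** The free coefficients of index less than $b$ in any one polynomial contribute at most $e^b$ to the product $\prod b/w$ over all weights $w$. Hence
$$\prod\frac bw\le e^{2Rb}(2b)^{2R}\le e^{4Rb}\le p^{-Rb}.$$
We also have
$$\frac{(2Rk+d)^d}{d!}\le(2R)^de^{k+d},\qquad \frac{2eR\,\Omega}{b}\le p^{-3R}.$$
By Lemma A.1 and (16), each choice of side data admits at most $e^kp^{-(30R^3+R)b}$ binary strings.

There are at most $N^{2R}$ choices of the $a_i,a_i'$, and at most $(2R)^k$ words. The number of choices of marked positions is at most
$$\Big(\frac{4eRN}{8R^2b}\Big)^{8R^2b}\le p^{-16R^2b}.$$
Since $R\ge2$, the number of possible sets $\Sigma_0$ of size $k$ is at most
$$N^{2R}(2eR)^kp^{-39R^3b}\le N^{2R}p^{-k/2-39R^3b}.$$

**Step 5. The random aperture.** A fixed set of size $k$ lies in $M$ with probability $p^k$. The probability that $M$ contains a possible $\Sigma_0$ with $k\ge80R^3b$ is thus at most $2N^{2R}p^{R^3b}$. Summed over $2\le R\le2r$, this tends to zero.

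On the event $\lambda(M)\le2b$, Steps 1–4 apply to every nonzero difference $X=\Psi-\Psi'$ in the theorem. By (16), with high probability all of them satisfy
$$|\Sigma|\le80R^3b+10R^2b\le85R^3b\le\kappa .$$

**Step 6. Spread states.** Suppose that $\Psi$ is $\kappa$-spread and $X\ne0$. The constant term of (14) shows that $X$ has trace zero. So $\phi^\dagger X\phi>0$ for some vector $\phi$, and this value depends only on $\phi|_\Sigma$.

The range of $\Psi$ meets $\mathbb C^\Sigma$ only in $0$. Taking orthogonal complements gives $\ker\Psi+\mathbb C^{M\setminus\Sigma}=\mathbb C^M$. We may therefore alter $\phi$ outside $\Sigma$ so that $\Psi\phi=0$. Then $\phi^\dagger\Psi'\phi<0$, which is impossible for a state. ∎
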